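# A sharp Aleksandrov inequality for Bellman equations of multi-parameter optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal stopping of $d$ independent reversible Markov chains on arbitrary state spaces, with a bounded reward and a discount factor $\beta<1$. For $d\le p<\infty$, we prove that the $L^p$ distance from a bounded supersolution of the Bellman equation to the optimal value function is at most $(1-\beta)^{-1}$ times the $L^p$ norm of the geometric mean of its $d$ residuals. The constant and the threshold $p=d$ are best possible, and reversibility cannot be dropped. The estimate comes from an inequality of Aleksandrov type, which needs no geometric assumption and is proved by counting polynomials. We also obtain an ergodic theorem and an almost everywhere uniqueness theorem for state-dependent mixtures of ergodic reversible chains, under an integrability condition on the weights. For undiscounted transient reversible chains on countable spaces we obtain a pointwise estimate, under a boundary condition at infinity.

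**Keywords:** Aleksandrov inequality * Bellman equation * ergodic theorem * multi-excessive function * polynomial method * tactic

## 1 Introduction

Fix $d\ge2$. Let $X^1,\dots,X^d$ be independent Markov chains on measurable spaces $(E^i,\mathcal B^i)$, with transition kernels $T^i$. We assume that $T^i$ is *reversible* with respect to a $\sigma$-finite measure $m_i$, that is, the measure $m_i(da)T^i(a,db)$ is symmetric. Put
$$E=E^1\times\dots\times E^d,\qquad m=m_1\otimes\dots\otimes m_d,\qquad X(z)=(X^1(z_1),\dots,X^d(z_d)),\quad z\in\mathbf N^d .$$
All functions are measurable, $T^i$ acts on the $i$-th variable, and $\|\cdot\|_p$ is the norm of $L^p(m)$.

A *strategy* $\{\sigma_t\}$ starts at $\sigma_0=0$ and increases one coordinate by one at each step, the coordinate being chosen from the observations made so far. In a *randomized strategy* the coordinate is drawn from a probability vector $\lambda(t)$ which depends on those observations. A *tactic* is a strategy together with a stopping time $\tau$. For a bounded reward $g$ and $0<\beta\le1$, the optimal value function is
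$$S(x)=\sup E_x[\beta^\tau g(X(\sigma_\tau))],$$
where the supremum is over tactics with finite $\tau$. The associated Bellman equation is
$$f=\max\{g,\beta T^1f,\dots,\beta T^df\}.\tag{1}$$
We write
$$D_if=f-\beta T^if,\qquad Rf=\Big(\prod_{i=1}^d(D_if)^+\Big)^{1/d}.$$
A function $f$ is *multi-excessive* if all $D_if\ge0$, and is a *supersolution* if in addition $f\ge g$. A supersolution solves (1) exactly when $Rf=0$ on $\{f>g\}$.

This theory goes back to Krengel and Sucheston [10] and Mandelbaum and Vanderbei [14], and in continuous time to Mazziotto [15]. We use the standard facts that $S$ solves (1) and is the smallest bounded supersolution (see [6], [14]). For $d=2$ and $\beta=1$, Tanaka [18] asked when a solution is unique and when it equals $S$. He also studied the equation
$$f=\max\{g,T_\lambda f\},\qquad T_\lambda f(x)=\sum_i\lambda_i(x)T^if(x),\tag{2}$$
where $\lambda(x)$ is a probability vector. His uniqueness theorem for (2) rests on controlling the Cesàro averages of every $T_\lambda$ by a single measure. For this he assumed that the Cesàro averages of $T^1+T^2$ converge to a finite measure [18, (12)]. That assumption fails for all conservative kernels, since $(T^1+T^2)^k1=2^k$.

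The underlying question is how far a strategy can concentrate the process on a set of small measure. With one parameter there is no difficulty, because an invariant measure makes the transition operator a contraction of $L^p$. This is the basis of the error bounds of Tsitsiklis and Van Roy [19]. A strategy destroys the invariance, and the $L^p$ theory of general decision processes therefore assumes bounds on concentration (Munos [16]). In our setting one can sum over all $z\in\mathbf N^d$, but this costs a factor $(1-\beta)^{-d}$ and gives nothing for long-run averages or in continuous time.

The main result of this paper is that, for bounded $u$, $\beta<1$ and $d\le p<\infty$,
$$(1-\beta)\,\|u^+\|_p\le\|1_{\{u>0\}}Ru\|_p .\tag{3}$$
Thus the one-parameter constant is valid for any number of reversible chains. As one consequence, suppose that $m$ is a probability, that the process starts from $m$, and that each chain is advanced with probability at least $\epsilon$ at every step. Then the expected discounted fraction of time spent in a set $A$ is at most $m(A)^{1/d}/(d\epsilon)$, whatever the chains, the strategy and the discount factor.

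For $d$ Brownian motions on the line, the continuous time form of (3) is an estimate of the type of Aleksandrov [1] and Krylov [11]. Related estimates are due to Lawler [13] and Kuo and Trudinger [12] on lattices, to Cabré [5] under nonnegative curvature, and to Serre [17] for positive tensors. Their proofs use the volume of the image of a gradient map, which has no meaning for a general chain. For $d=2$ there is a Hilbert space argument in the spirit of Cordes [7], since $D_1$ and $D_2$ are commuting positive definite operators. We know of no earlier estimate of this kind for three or more general reversible chains.

We replace volume by the dimension of a space of polynomials. Dimension counting is the principle of the polynomial method (Dvir [8]). Our spaces imitate linear systems on a curve degenerating to a graph (Baker [2]), and their use is suggested by non-Archimedean Monge–Ampère theory (Boucksom and Eriksson [4]). The form of (3) resembles Błocki's estimate [3] for the complex Monge–Ampère operator. No result of these theories is needed below.

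Section 2 contains the counting argument. Section 3 proves (3), applies it to (1) and shows that it is sharp. Section 4 treats (2), and Section 5 treats (1) without discounting.

## 2 Products of finite networks

In this section we shall prove two inequalities on finite sets, from which all later results follow.

For each $i$, let $H^i$ be a finite set with weights $q_i(a)\ge0$ and symmetric conductances $c_i(a,b)\ge0$, $a\ne b$. Write $a\sim b$ if $c_i(a,b)>0$, and let $\deg a$ be the number of such $b$. Put
$$H=\prod_iH^i,\qquad q(x)=\prod_iq_i(x_i),\qquad C_0=\max_i|H^i| .$$
Let $x^{i,b}$ be the point $x$ with its $i$-th coordinate replaced by $b$. We call it a neighbour of $x$ if $b\sim x_i$. Define
$$A_iu(x)=\sum_{b\sim x_i}c_i(x_i,b)\big(u(x)-u(x^{i,b})\big).$$

Let $K$ be the field of quotients of finite sums $\sum_j r_j\xi^{\alpha_j}$ with real coefficients and real exponents. For $\kappa\in K$ let $v(\kappa)$ be its exponent of growth as $\xi\to+\infty$, with $v(0)=-\infty$. Then
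$$v(\kappa\kappa')=v(\kappa)+v(\kappa'),\qquad v(\kappa+\kappa')\le\max\{v(\kappa),v(\kappa')\}.$$
If $v(\kappa)\le0$, the limit $\bar\kappa=\lim_{\xi\to\infty}\kappa$ exists, and it is zero exactly when $v(\kappa)<0$. For a vector or polynomial $F$ over $K$, let $v(F)$ be the maximum of $v$ over its coefficients. When $v(F)\le0$ we define $\bar F$ coefficientwise.

**Lemma 2.1** *If $W$ is a subspace of $K^N$, the real vector space $\{\bar F:F\in W,\ v(F)\le0\}$ has dimension $\dim_KW$.*

*Proof.* Write a basis of $W$ as the columns of a matrix, and choose a minor of full size for which $v$ is largest. Change the basis so that the corresponding submatrix is the identity. By Cramer's rule, all entries now satisfy $v\le0$, and the limits of the columns are linearly independent. The coefficients of $F\in W$ in this basis are among the coordinates of $F$. Hence, if $v(F)\le0$, then $\bar F$ is a real combination of these limits. □

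Fix positive integers $n$ and $M$, and identify each $H^i$ with a set of negative integers. For $a\in H^i$, let $P^i_a$ be the space of real polynomials in $\zeta_i$ of degree less than $n+M\deg a$. Denote by $[F]_{b,j}$ the coefficient of $(\zeta_i-b)^j$ in the Taylor expansion of $F$ at $\zeta_i=b$. Let $k=(k_1,\dots,k_d)$, where $k_i:H^i\to\{0,\dots,n\}$, and put $k(x)=\prod_ik_i(x_i)$.

**Definition 2.1** *$V^i_k$ is the $K$-vector space of families $(F_a)_{a\in H^i}$, $F_a\in K\otimes P^i_a$, such that*
$$F_a(l)=0\qquad\text{for all integers } l \text{ with } k_i(a)<l\le n,\tag{4}$$
$$[F_a]_{b,j}=\xi^{(j-M+1/2)/c_i(a,b)}\,[F_b]_{a,\,2M-1-j}\qquad\text{for } a\sim b,\ 0\le j<2M.\tag{5}$$
*We put $V_k=V^1_k\otimes_K\dots\otimes_K V^d_k$.*

The equations (5) for $(a,b,j)$ and for $(b,a,2M-1-j)$ are equivalent. This is where the symmetry of $c_i$ is used. Each edge therefore imposes $2M$ equations, and (5) imposes $M\sum_a\deg a$ in all. It follows that $\dim V^i_k\ge\sum_ak_i(a)$, and so
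$$\dim V_k\ge\sum_{x\in H}k(x).\tag{6}$$
An element of $V_k$ is a family $(F_x)_{x\in H}$ of polynomials $F_x\in K\otimes P_x$ in $\zeta_1,\dots,\zeta_d$, where $P_x=\bigotimes_iP^i_{x_i}$. It satisfies (4) and (5) in each variable, identically in the other variables, since pure tensors do. If $k_i\le k_i'$ for all $i$, then $V_k\subset V_{k'}$.

**Definition 2.2** *For $w:H\to\mathbf R$, put*
$$I(k,w)=\Big\{\big(\overline{\xi^{w(x)}F_x}\big)_{x\in H}:\ F\in V_k,\ \ v(F_x)+w(x)\le0\text{ for all }x\Big\}\subset\bigoplus_{x\in H}P_x .$$
*For $B\subset H$, let $r(k,w,B)$ be the dimension of the projection of $I(k,w)$ to $\bigoplus_{x\in B}P_x$.*

Clearly $r(k,w,B)$ is subadditive in $B$, and it is unchanged when a constant is added to $w$. Lemma 2.1, applied after rescaling the coordinates, gives
$$r(k,w,H)=\dim I(k,w)=\dim V_k.\tag{7}$$

**Lemma 2.2** (i) *Suppose that $c_i(x_i,b)|w(x)-w(x^{i,b})|\le M-1$ for all $x$, $i$ and $b\sim x_i$. Then*
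$$r(k,w,\{x\})\le\prod_i\big(k_i(x_i)+A_iw(x)+C_0\big)^+ .$$

(ii) *If $w\le w'$, with equality outside $B$, then $r(k,w,B)\le r(k,w',B)$.*

(iii) *Suppose that $k_i\le k_i'$ for all $i$, and that $w$ attains its maximum over $H$ at every point of a set $B'\subset B$. Then*
$$r(k',w,B)\ge r(k,w,B)+\sum_{x\in B'}\big(k'(x)-k(x)\big).$$

*Proof.* Let $J_k(x)$ be the space of polynomials in $P_x$ divisible by $\prod_i\prod_{k_i(x_i)<l\le n}(\zeta_i-l)$. By (4), the $x$-component of any element of $I(k,w)$ belongs to $J_k(x)$.

(i) Let $F$ be as in Definition 2.2, and put $G=\overline{\xi^{w(x)}F_x}$. Fix $i$ and $b\sim x_i$, and put $s_b=c_i(x_i,b)(w(x)-w(x^{i,b}))$. Taylor coefficients at a real point are real combinations of the coefficients of a polynomial. Hence (5) and $v(F_{x^{i,b}})\le-w(x^{i,b})$ give
$$v\big(\xi^{w(x)}[F_x]_{b,j}\big)\le\frac{j-M+1/2+s_b}{c_i(x_i,b)},\qquad 0\le j<2M .$$
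The right side is negative for $j<M_b:=\lceil M-1/2-s_b\rceil$, and $0\le M_b\le 2M$ by assumption. So $G$ is divisible by $(\zeta_i-b)^{M_b}$.

Divide $G$ by all these factors and by those which define $J_k(x)$. The divisor does not depend on $F$. If $G\neq0$, the degree of the quotient in $\zeta_i$ is less than the integer
$$k_i(x_i)+\sum_{b\sim x_i}(M-M_b),$$
which is at most $k_i(x_i)+A_iw(x)+C_0$. This proves (i).

(ii) Let $Z(w)$ be the space of elements of $I(k,w)$ which vanish on $B$. By (7), $r(k,w,B)=\dim V_k-\dim Z(w)$. Suppose that $F$ gives an element of $Z(w')$. Then $v(F_x)+w(x)\le v(F_x)+w'(x)<0$ on $B$, while $w=w'$ elsewhere. So $F$ gives the same element of $Z(w)$. Hence $Z(w')\subset Z(w)$.

(iii) Let $Q_k(x)$ be the space of polynomials in $J_k(x)$ divisible by $\prod_i\prod_{b\sim x_i}(\zeta_i-b)^M$. Its dimension is $k(x)$. For the zero function we have $M_b=M$ in the proof of (i), so $I(k',0)\subset\bigoplus_xQ_{k'}(x)$. By (6) and (7), this inclusion is an equality:
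$$I(k',0)=\bigoplus_{x\in H}Q_{k'}(x).\tag{8}$$

We may assume that $w\le0$ and $w=0$ on $B'$. Let $Y\subset Y'$ be the projections of $I(k,w)$ and $I(k',w)$ to $B$. The natural map
$$Y'\longrightarrow\bigoplus_{x\in B'}P_x/J_k(x)$$
vanishes on $Y$. Every $F$ allowed in the definition of $I(k',0)$ is also allowed for $I(k',w)$, and it gives the same components on $B'$. By (8), the image of the map therefore contains the image of $\bigoplus_{x\in B'}Q_{k'}(x)$. Since $Q_{k'}(x)\cap J_k(x)=Q_k(x)$, the latter image has dimension $\sum_{x\in B'}(k'(x)-k(x))$. This is a lower bound for $\dim Y'-\dim Y$. □

**THEOREM 2.1** *For every $u:H\to[0,\infty)$,*
$$\sum_{u(x)>0}q(x)\le\sum_{u(x)>0}\ \prod_i\big(q_i(x_i)+A_iu(x)\big)^+,\tag{9}$$
$$\sum_xq(x)u(x)^d\le\sum_{u(x)>0}\ \prod_i\big(q_i(x_i)u(x)+A_iu(x)\big)^+.\tag{10}$$

*Proof.* Let $N$ be a positive integer. For each $N$ we use only finitely many $k$ and $w$. We choose $n$ and $M$ so large that all these $k$ are allowed and Lemma 2.2 (i) applies to all these $w$.

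Take $k_i=\lfloor Nq_i\rfloor$ and $w=Nu$. By (6), (7), subadditivity and Lemma 2.2 (i),
$$\sum_xk(x)\le\sum_x\prod_i\big(Nq_i(x_i)+NA_iu(x)+C_0\big)^+ .$$
Divide by $N^d$ and let $N\to\infty$. This gives (9) with both sums taken over all of $H$. If $u(x)=0$, then all $A_iu(x)\le0$, so the term on the right is at most $q(x)$. Removing these points proves (9).

For (10), let $\eta>0$ be an upper bound for the differences of $u$ between neighbours. Put $t_j=j\eta$ and, for $j\ge1$,
$$k^j_i=\lfloor Nt_jq_i\rfloor,\qquad w_j=N\min\{u,t_j\},\qquad B_j=\{u>t_{j-1}\},\qquad r_j=r(k^j,w_j,B_j).$$
Choose $J\ge2$ with $B_J=\emptyset$, so that $r_J=0$, and let $1\le j<J$.

If $x\in B_j\setminus B_{j+1}$, then $u\le t_{j+1}$ at $x$ and at all its neighbours. Hence $A_iw_{j+1}(x)=NA_iu(x)$. Also $t_j\le u(x)+\eta$. Lemma 2.2 (ii), subadditivity and Lemma 2.2 (i) now give
$$
\begin{aligned}
r_j&\le r(k^j,w_{j+1},B_j)\\
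&\le r(k^j,w_{j+1},B_{j+1})+\sum_{x\in B_j\setminus B_{j+1}}\prod_i\big(Nq_i(x_i)(u(x)+\eta)+NA_iu(x)+C_0\big)^+ .
\end{aligned}
$$
Lemma 2.2 (iii), with $B'=\{u\ge t_{j+1}\}$, gives
$$r(k^j,w_{j+1},B_{j+1})\le r_{j+1}-\sum_{u(x)\ge t_{j+1}}\big(k^{j+1}(x)-k^j(x)\big).$$
Combine the two inequalities and sum over $j$. The terms $r_j$ telescope, and $r_1\ge0=r_J$. Dividing by $N^d$ and letting $N\to\infty$, we get
$$\sum_xq(x)\sum_{j\ge1:\ t_{j+1}\le u(x)}(t_{j+1}^d-t_j^d)\le\sum_{u(x)>0}\prod_i\big(q_i(x_i)(u(x)+\eta)+A_iu(x)\big)^+ .\tag{11}$$
The inner sum on the left is at least $((u(x)-\eta)^+)^d-\eta^d$.

It remains to make $\eta$ small. We may assume $u\not\equiv0$. Replace each edge of each $H^i$, of conductance $c$, by a path of $\ell$ edges of conductance $\ell c$. Give the new vertices weight zero, and extend $u$ by linear interpolation in each coordinate.

At the original points of $H$, the numbers $A_iu(x)$ do not change. If some $x_i$ is a new vertex, then $q_i(x_i)=0$ and $A_iu(x)=0$, so $x$ contributes nothing to either side of (11). On the subdivided network we may take $\eta=(\max u)/\ell$. Letting $\ell\to\infty$ in (11) proves (10). □

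## 3 Multi-excessive functions and estimates of the optimal value function

In this section we assume $0<\beta<1$. We shall use the superadditivity of the geometric mean:
$$\prod_i(a_i+b_i)^{1/d}\ge\prod_ia_i^{1/d}+\prod_ib_i^{1/d},\qquad a_i,b_i\ge0.\tag{12}$$

**Lemma 3.1** *If $0\le u\in L^d(m)$, then $(1-\beta)^d\int u^d\,dm\le\int\prod_i(D_iu)^+\,dm$.*

*Proof.* Each $T^i$ is a contraction of $L^d(m)$, so by Hölder's inequality both sides are continuous in $u\in L^d(m)$. By density we may assume that $u$ has the following form. Each $E^i$ has a finite partition $H^i$, consisting of sets of finite positive measure and one remaining set $*$. The function $u$ is constant on every product cell, and it vanishes on the cells which have a factor $*$.

Put
$$q_i(a)=(1-\beta)m_i(a)\quad(a\ne*),\qquad q_i(*)=0,\qquad c_i(a,b)=\beta\int_aT^i(y,b)\,m_i(dy)\quad(a\ne b).$$
By reversibility, the $c_i$ are symmetric and finite.

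Let $x=(x_1,\dots,x_d)$ be a cell on which $u>0$. On this cell, $D_iu$ depends only on the $i$-th variable, and its integral over $x_i$ with respect to $m_i$ is $q_i(x_i)u(x)+A_iu(x)$. Therefore
$$\int_x\prod_i(D_iu)^+\,dm=\prod_i\int_{x_i}(D_iu)^+\,dm_i\ge\prod_i\big(q_i(x_i)u(x)+A_iu(x)\big)^+ .$$
Sum over these cells and apply (10). □

**THEOREM 3.1** *Let $d\le p<\infty$, and let $u$ be bounded or belong to $L^p(m)$. Then*
$$(1-\beta)\|u^+\|_p\le\|1_{\{u>0\}}Ru\|_p .$$

*Proof.* First let $u\in L^p(m)$, and put $h=1_{\{u>0\}}Ru/(1-\beta)$. Take $t=0$ if $p=d$, and any $t>0$ if $p>d$. Then $w=(u-t)^+\in L^d(m)$. We have
$$D_iw\le0\ \text{ on }\{u\le t\},\qquad D_iw\le D_iu-(1-\beta)t\ \text{ on }\{u>t\}.$$
By (12), $Rw\le(1-\beta)(h-t)^+$. Lemma 3.1 gives
$$\int((u-t)^+)^d\,dm\le\int((h-t)^+)^d\,dm .$$
For $p=d$ this is the assertion. For $p>d$, multiply by $t^{p-d-1}$ and integrate over $t>0$. The two sides become the same finite positive multiple of $\|u^+\|_p^p$ and $\|h\|_p^p$.

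Now let $|u|\le b$. Choose sets $E^i_n\uparrow E^i$ of finite measure, and put
$$\psi_n(x)=b\sum_i\sum_{s\ge0}(\beta T^i)^s1_{E^i\setminus E^i_n}(x_i).$$
These functions are bounded and multi-excessive, and they decrease to zero pointwise. The function $u_n=(u-\psi_n)^+$ is bounded and vanishes outside $\prod_iE^i_n$, so it belongs to $L^p(m)$. We have $D_iu_n\le D_iu$ where $u_n>0$, and $D_iu_n\le0$ elsewhere. Thus $Ru_n\le1_{\{u>0\}}Ru$. Apply the first case to $u_n$ and use $u_n\uparrow u^+$. □

**Corollary 3.1** *Let $d\le p<\infty$ and $\alpha>0$. For each $i$, let $L_i$ be the generator in $L^p(m)$ of a strongly continuous semigroup of $m_i$-reversible Markov kernels acting on the $i$-th variable. If $u$ is in the domain of every $L_i$, then*
$$\alpha\|u^+\|_p\le\Big\|1_{\{u>0\}}\prod_i\big((\alpha u-L_iu)^+\big)^{1/d}\Big\|_p .$$

*Proof.* Apply Theorem 3.1 with $T^i=e^{tL_i}$ and $\beta=e^{-\alpha t}$, and divide by $t$. As $t\downarrow0$, $D_iu/t\to\alpha u-L_iu$ in $L^p$. Hence the product of the positive parts converges in $L^{p/d}$. □

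Next we give the probabilistic meaning of $R$. For a probability vector $\lambda$ put
$$\gamma(\lambda)=d(\lambda_1\cdots\lambda_d)^{1/d}.$$
For $e\in[0,\infty)^d$, the inequality of the means gives
$$\sum_i\lambda_ie_i\ge\gamma(\lambda)(e_1\cdots e_d)^{1/d}.\tag{13}$$
If all $e_i>0$, let $\lambda^*(e)$ be the probability vector proportional to $(1/e_i)_i$. Otherwise let $\lambda^*(e)$ be the unit vector at the first $i$ with $e_i=0$. In both cases equality holds in (13) for $\lambda=\lambda^*(e)$.

**THEOREM 3.2** *For every bounded $h\ge0$ there is exactly one bounded multi-excessive function $U_h$ with $RU_h=h$. It is given by*
$$U_h(x)=\sup E_x\Big[\sum_{t\ge0}\beta^t\gamma(\lambda(t))\,h(X(\sigma_t))\Big],\tag{14}$$
*where the supremum is over all randomized strategies. For $d\le p<\infty$ and bounded $h,h'\ge0$,*
$$(1-\beta)\|U_h-U_{h'}\|_p\le\|h-h'\|_p .\tag{15}$$
*In particular, $(1-\beta)\|U_h\|_p\le\|h\|_p$.*

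*Proof.* Consider the map $U\mapsto\max_\lambda\{\gamma(\lambda)h+\beta T_\lambda U\}$, the maximum being taken pointwise over probability vectors. It preserves measurability, because it equals a supremum over a countable dense set. It is a contraction in the supremum norm. Hence exactly one bounded $U$ satisfies
$$\min_\lambda\Big\{\sum_i\lambda_iD_iU-\gamma(\lambda)h\Big\}=0.\tag{16}$$
By (13) and its case of equality, every bounded multi-excessive $U$ with $RU=h$ satisfies (16).

Conversely, assume (16). Unit vectors $\lambda$ give $D_iU\ge0$. The infimum of $\sum_i\lambda_iD_iU/\gamma(\lambda)$ over strictly positive $\lambda$ is $RU$, so $RU\ge h$. If $RU>h$ at some point, all $D_iU$ are positive there. The expression in (16) is then positive for every $\lambda$, which is impossible. Hence $RU=h$.

By (16), under any randomized strategy the process
$$\beta^tU(X(\sigma_t))+\sum_{s<t}\beta^s\gamma(\lambda(s))h(X(\sigma_s))$$
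is a bounded supermartingale. It is a martingale when $\lambda(t)=\lambda^*(D_1U,\dots,D_dU)(X(\sigma_t))$. This proves (14).

Finally put $u=U_h-U_{h'}$. By (12), both $Ru$ and $R(-u)$ are at most $|h-h'|$. Apply Theorem 3.1 to $u$ and to $-u$, and add the $p$-th powers. Since $\{u>0\}$ and $\{u<0\}$ are disjoint, we obtain (15). The last assertion follows from $U_0=0$. □

The following definition extends the admissible tactics of [18] from solutions to supersolutions.

**Definition 3.1** *Let $f$ be a bounded supersolution. The randomized tactic associated with $f$ stops on entering $\{f=g\}$. Elsewhere it uses the probabilities $\lambda^*(D_1f,\dots,D_df)$. Its expected discounted reward is denoted by $S_f$, the reward being zero if it never stops.*

**THEOREM 3.3** *Let $g$ be bounded and let $f$ be a bounded supersolution. Then $S_f\le S\le f$ and, for $d\le p<\infty$,*
$$\|f-S\|_p\le\|f-S_f\|_p\le\frac1{1-\beta}\,\Big\|1_{\{f>g\}}\prod_{i=1}^d(f-\beta T^if)^{1/d}\Big\|_p .\tag{17}$$

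*Proof.* Along the associated tactic, $\beta^tS(X(\sigma_t))$ is a bounded supermartingale tending to zero. Since $S\ge g$, this gives $S_f\le S$. Also $S\le f$, because $S$ is the smallest bounded supersolution.

Put $h=1_{\{f>g\}}Rf$. By Dynkin's formula and the case of equality in (13),
$$
\begin{aligned}
f(x)-S_f(x)&=E_x\Big[\sum_{t<\tau}\beta^t\sum_i\lambda_i(t)D_if(X(\sigma_t))\Big]\\
&=E_x\Big[\sum_{t<\tau}\beta^t\gamma(\lambda(t))h(X(\sigma_t))\Big]\le U_h(x).
\end{aligned}
$$
Now apply Theorem 3.2. □

**Proposition 3.1** *The constant in* (17) *is best possible. Moreover, no bound for $\|f-S\|_p$ of the form* (17)*, with a constant $C(d,p)/(1-\beta)$, holds in any of the following cases:*

(i) $1\le p<d$;

(ii) *the geometric mean is replaced by $\min_iD_if$;*

(iii) *the $m_i$ are only assumed to be invariant.*

*Proof.* We take $g=0$, so that $S=0$, and uniform probabilities $m_i$ on finite sets. The function $f=1$ gives equality in (17).

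For (i) and (ii), let $E^i=\{1,\dots,n\}$ and $T^i(a,\cdot)=m_i$. Put $\varphi(1)=1$ and $\varphi(a)=\theta:=\beta/(n-(n-1)\beta)$ for $a\ne1$. Then
$$\varphi-\beta T^i\varphi=(1-\theta)1_{\{1\}},\qquad 1-\theta\le n(1-\beta).$$
The supersolution $f=\prod_i\varphi(x_i)$ has $\|Rf\|_p\le(1-\beta)n^{1-d/p}$. The supersolution $f=\varphi(x_1)$ has $\|\min_iD_if\|_p\le(1-\beta)n^{-1/p}$.

For (iii), let each chain move from $a$ to $a+1$ on $\mathbf Z/n\mathbf Z$. Put $f=\beta^{|x_1-x_2|}$, where $|\cdot|$ is the distance from $0$ in the cycle. This is a supersolution. One of $D_1f$ and $D_2f$ vanishes when $x_1\ne x_2$, so $\|Rf\|_p\le2(1-\beta)n^{-1/p}$.

In all three examples $\|f\|_p\to1$ as $\beta\uparrow1$. Let first $\beta\uparrow1$ and then $n\to\infty$. □

## 4 Ergodicity and uniqueness for the equation (2)

In this section we shall show that, for ergodic reversible chains, the convergence of Cesàro averages sought in [18, Section 3] can be proved almost everywhere. Recall that $T^i$ is *ergodic* for the probability $m_i$ if $T^i1_A=1_A$ a.e. implies $m_i(A)\in\{0,1\}$. We assume no transition densities, no topology and no spectral gap. For balanced random environments on $\mathbf Z^d$, the passage from an Aleksandrov estimate to an invariant measure is found in Lawler [13].

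**THEOREM 4.1** *Suppose that each $m_i$ is a probability for which $T^i$ is reversible and ergodic. Let $\lambda(x)$ be a strictly positive probability vector with*
$$\int_E\frac{dm}{\lambda_1\cdots\lambda_d}<\infty .$$

(i) *$T_\lambda$ has a unique invariant probability $\pi\ll m$. It is ergodic and equivalent to $m$, and*
$$\pi(A)\le\frac1d\Big(\int_A\frac{dm}{\lambda_1\cdots\lambda_d}\Big)^{1/d}.\tag{18}$$

(ii) *For bounded $h$, $\ \frac1t\sum_{s=1}^tT_\lambda^sh\to\int h\,d\pi$ holds $m$-a.e.*

(iii) *Every bounded solution of* (2) *is $m$-a.e. constant. In particular, two bounded solutions which agree on a set of positive $m$-measure agree $m$-a.e.*

*Proof.* If $m(A)=0$, then all $T^i1_A$ vanish $m$-a.e. So $T_\lambda$ acts on $L^\infty(m)$. For $0<\beta<1$ define the probability
$$\pi_\beta=(1-\beta)\sum_{s\ge0}\beta^s\,mT_\lambda^s .$$
Apply Theorem 3.2 to the strategy $\lambda(t)=\lambda(X(\sigma_t))$ and to $h=\min\{1_A/\gamma(\lambda),n\}$, and let $n\to\infty$. This gives
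$$\pi_\beta(A)\le(1-\beta)\Big\|\sum_{s\ge0}\beta^sT_\lambda^s1_A\Big\|_d\le\|1_A/\gamma(\lambda)\|_d ,$$
which is (18) for $\pi_\beta$.

Hence $\pi_\beta\ll m$, and the densities are uniformly integrable. By the Dunford–Pettis theorem, they converge weakly in $L^1(m)$ along a sequence $\beta\uparrow1$. The limit defines a probability $\pi$ satisfying (18). It is invariant, since $\pi_\beta=(1-\beta)m+\beta\pi_\beta T_\lambda$.

Call a set $A$ absorbing if $T_\lambda1_{E\setminus A}=0$ holds $m$-a.e. on $A$. Since all $\lambda_i>0$, such a set satisfies $T^i1_A\ge1_A$ a.e. for every $i$. Invariance of $m$ makes this an equality. By Fubini's theorem and ergodicity, $1_A$ is a.e. unchanged by averaging over any one coordinate. Therefore $m(A)\in\{0,1\}$.

The set $\{d\pi/dm>0\}$ is absorbing, by invariance of $\pi$. So $\pi$ is equivalent to $m$, and the preceding paragraph shows that $\pi$ is ergodic. Assertion (ii) now follows from the pointwise ergodic theorem for a Markov kernel with an ergodic invariant probability (see [9]). Integrating (ii) against any invariant probability $\pi'\ll m$ gives $\pi'=\pi$.

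A bounded solution $f$ of (2) satisfies $T_\lambda f\le f$. By invariance of $\pi$, equality holds a.e. Then (ii) gives $f=\int f\,d\pi$ a.e. □

## 5 Solutions of the equation (1) without discounting

In this section $\beta=1$. We shall estimate $f-S$ at every point, under a uniform version of the boundary condition (15) of [18]. Let each $E^i$ be countable, with $m_i(a)>0$ for all $a$, and let each chain be transient. Put
$$G_i(a,b)=\sum_{s\ge0}(T^i)^s(a,b),\qquad \rho_i(a)=G_i(a,a)/m_i(a).$$
The number $\rho_i(a)$ is the effective resistance from $a$ to infinity. It takes the place of the diameter in the classical Aleksandrov estimate.

**THEOREM 5.1** *Under these assumptions, let $g$ be bounded and let $f$ be a bounded supersolution such that $\{f-g>\epsilon\}$ is finite for every $\epsilon>0$. Then, for every $x\in E$,*
$$0\le f(x)-S(x)\le d\,\Big(\prod_i\rho_i(x_i)\Big)^{1/d}\Big(\sum_{f(y)>g(y)}m(y)\prod_i(f-T^if)(y)\Big)^{1/d}.$$
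*In particular, if such an $f$ solves* (1)*, then $f=S$.*

*Proof.* Put $u=f-S$. Then $0\le u\le f-g$, and $D_iu\le D_if$ because $S$ is multi-excessive. Fix $x$ with $u(x)>0$, and choose $\theta,\epsilon>0$ with $d\theta+\epsilon<u(x)$. Define
$$\psi_i(a)=\frac{G_i(a,x_i)}{G_i(x_i,x_i)},\qquad q_i=\frac{\theta}{\rho_i(x_i)}1_{\{x_i\}},\qquad w(y)=\Big(u(y)-\epsilon-\theta\sum_i\psi_i(y_i)\Big)^+ .$$
We have $\theta\, m_i\cdot(\psi_i-T^i\psi_i)=q_i$. The set $\{w>0\}$ is finite, contains $x$, and is contained in $\{f>g\}$. On this set,
$$q_i(y_i)+m_i(y_i)D_iw(y)\le m_i(y_i)D_iu(y)\le m_i(y_i)D_if(y).\tag{19}$$

Let $H^i$ consist of the points in the $i$-th projection of $\{w>0\}$, together with one vertex $*$ of weight zero which represents the rest of $E^i$. For $a\ne*$ and $b\neq a$, put $c_i(a,b)=c_i(b,a)=m_i(a)T^i(a,b)$. This is consistent by reversibility. On $\{w>0\}$ we have $A_iw(y)=m_i(y_i)D_iw(y)$. By (9) and (19),
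$$\frac{\theta^d}{\prod_i\rho_i(x_i)}\le\sum_{f(y)>g(y)}m(y)\prod_iD_if(y).$$
Letting $\theta\uparrow u(x)/d$ completes the proof. □
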